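\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Co}{\mathcal{C}^{\mathrm{o}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{con}[thm]{Condition}
\newtheorem{example}[thm]{Example}

\title{A short proof of the minimal controllability time formula\\
in co-dimension one under a bounded convex state constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $\dot y=F(y)+Bu$, where $F$ is Lipschitz, the range of $B$ has co-dimension one, the control may be arbitrarily large, and the state is confined to a bounded convex set. For two interior points whose difference is not in the range of $B$, Bezborodov, Di Persio and Muradore characterized when the minimal controllability time is finite and expressed it as a scalar integral. We give a short self-contained proof of their theorem. The upper bound is a Riemann sum, and the lower bound is a change of variables. The boundary smoothness and measurable selection assumed in the original theorem are not needed.
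\end{abstract}

\section{Introduction}

This paper concerns the time needed to steer a system with Lipschitz drift and unrestricted linear control between two interior points of a bounded convex set, without leaving the set. Suppose that the control acts directly on all coordinates but one, and that the remaining coordinate $x$ has to increase from $a$ to $b>a$. Let $s(x)$ be the supremum of the values of $\dot x$ on the slice of the constraint set over $x$. Bezborodov, Di Persio and Muradore \cite[Theorem 3.4]{BDM} showed that the minimal time is $\int_a^b dx/s(x)$ if $s>0$ on $[a,b]$, and is infinite otherwise. In both cases it equals the minimal time of a scalar differential inclusion. Our aim is a simpler proof of this theorem.

The problem goes back to Loh\'eac, Tr\'elat and Zuazua \cite{LTZ}, who used the Brunovsk\'y form and the Goh transformation to study how state constraints force a positive minimal time in linear systems. For the older qualitative theory of systems with $n$ states and $n-1$ controls, see \cite{Hunt} and its references.

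The only earlier proof of the theorem known to us is the one in \cite{BDM}. Most of its work lies in the upper bound. A nearly optimal solution of the inclusion is lifted by a measurable selection, the lift is smoothed subject to the constraint, and the error is estimated by Gr\"onwall's inequality. The resulting trajectory may miss the target, so it is corrected by a planar shooting argument with several cases.

We use none of these steps. Instead we work with segments parallel to the $x$-axis, which we call lanes. Given two points with nearby $x$-coordinates, we move quickly onto a nearly optimal lane from the first point forward in time, and from the second point backward in time. The drift along the lane joins the two pieces exactly, so there is no error to propagate or correct. Adding the travel times gives a Riemann sum for the integral. A single homothety provides both the lanes and the Lipschitz continuity of $s$, which settles the infinite case.

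Several ingredients are borrowed. The projection onto the uncontrolled direction and the scalar speed bound behind the lower estimate are those of \cite{BDM}. That large controls give almost instantaneous motion along the range of $B$ is classical; see \cite{Jur,LTZ}. The homothety is the standard device for proving Lipschitz properties of convex functions and multifunctions; compare \cite{Rob}. No result of these works is used without proof.

Section \ref{sec:problem} fixes the setting, and Section \ref{sec:proof} contains the proof. Two examples follow in Section \ref{sec:examples}, and Section \ref{sec:conclusions} comments on the hypotheses.

\section{Problem formulation}\label{sec:problem}

Let $B$ be an $n\times(n-1)$ matrix of rank $n-1$. The constrained system is
\begin{equation}\label{system}
\dot y(t)=F(y(t))+Bu(t),\qquad y(t)\in\C .
\end{equation}

\begin{con}\label{con}
The set $\C\subset\R^n$ is bounded and convex, with non-empty interior $\Co$. The map $F:\R^n\to\R^n$ is Lipschitz with constant $L$.
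\end{con}

For $p,q\in\Co$, let $T_\C(p,q)$ be the infimum of all $T>0$ such that \eqref{system} has a solution on $[0,T]$ with $u\in L^\infty$, $y(0)=p$ and $y(T)=q$. As usual, $\inf\varnothing=\infty$. Since solutions can be concatenated, $T_\C$ satisfies the triangle inequality.

Let $P_H$ be the orthogonal projection onto the line $H=(\operatorname{ran}B)^\perp$. Fix $y^0,y^1\in\Co$ whose projections $h_i=P_Hy^i$ are distinct. Let $\overline T_\C(y^0,y^1)$ be the infimum of all $T>0$ for which an absolutely continuous $z:[0,T]\to H$ satisfies
\begin{equation}\label{inclusion}
\dot z(t)\in P_HF\big((z(t)+H^\perp)\cap\C\big)\ \text{ a.e.},\qquad z(0)=h_0,\quad z(T)=h_1 .
\end{equation}
If $y$ solves \eqref{system} and runs from $y^0$ to $y^1$, then $P_Hy$ solves \eqref{inclusion}. Hence
\begin{equation}\label{trivial}
\overline T_\C(y^0,y^1)\le T_\C(y^0,y^1).
\end{equation}

Put $e=(h_1-h_0)/|h_1-h_0|$. We write $(x,w)$ for the point $xe+w$, where $x\in\R$ and $w\in H^\perp$, and call $x$ its \emph{level}. Let $a<b$ be the levels of $y^0$ and $y^1$, and set
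\[
f(y)=\langle F(y),e\rangle,\qquad
s(x)=\sup\{f(x,w):(x,w)\in\C\},\quad x\in[a,b].
\]
The slices involved are non-empty and bounded, so $s(x)$ is finite. In the notation of \cite{BDM} it is $s(xe,h_0,h_1)$.

\section{Reduction to a lower dimension problem}\label{sec:proof}

A Lipschitz curve $y=(x,w)$ in $\C$ solves \eqref{system} for some $u\in L^\infty$ if and only if
\begin{equation}\label{scalar}
\dot x(t)=f(x(t),w(t))\quad\text{a.e.}
\end{equation}
Indeed, \eqref{scalar} says that $\dot y-F(y)\in\operatorname{ran}B$, and then $u=(B^\top B)^{-1}B^\top(\dot y-F(y))$ is a suitable control. Let $M=\sup_\C|f|$. Truncating $f$ at $\pm M$ changes nothing on $\C$ and keeps $f$ $L$-Lipschitz, so we assume that $|f|\le M$ on $\R^n$.

A \emph{lane} is a segment $J\times\{w\}\subset\Co$, where $J\subset\R$ is a compact interval and $w\in H^\perp$. The first lemma finds lanes of nearly maximal speed.

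\begin{lem}\label{lem:lane}
There are $r,K>0$ such that, for all $x\in[a,b]$ and $\rho\in(0,r]$, we have $f\ge s(x)-K\rho$ on some lane $[x-\rho,x+\rho]\times\{w\}$. Moreover, $s$ is $K$-Lipschitz on $[a,b]$.
\end{lem}

\begin{proof}
The segment $[y^0,y^1]$ is a compact subset of the open convex set $\Co$. Choose $r>0$ so that its closed $r$-neighbourhood lies in $\Co$. Put $D=\operatorname{diam}\C$ and $K=1+LD/r$.

Given $x$ and $\rho$, pick $p\in\C$ of level $x$ with $f(p)\ge s(x)-\rho$, and let $c$ be the point of $[y^0,y^1]$ of level $x$. The homothety $y\mapsto p+\frac{\rho}{r}(y-p)$ is open and maps $\C$ into itself, so it maps $\Co$ into itself. It therefore takes $[c-re,c+re]$ to a lane over $[x-\rho,x+\rho]$. Every point of this lane is within $D\rho/r$ of $p$, so on the lane
\[
f\ge f(p)-LD\rho/r\ge s(x)-K\rho .
\]

For $x,x'\in[a,b]$ with $0<|x-x'|\le r$, the choice $\rho=|x-x'|$ gives $s(x')\ge s(x)-K|x-x'|$. The last claim follows by symmetry and subdivision.
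\end{proof}

The second lemma says that entering and leaving a lane cost arbitrarily little time.

\begin{lem}\label{lem:ride}
Suppose that $f\ge\sigma>0$ on a lane $J\times\{w\}$. If $p,q\in\Co$ have levels $\alpha<\beta$ in the interior of $J$, then $T_\C(p,q)\le(\beta-\alpha)/\sigma$.
\end{lem}

\begin{proof}
Write $p=(\alpha,w_p)$ and $q=(\beta,w_q)$. For $\delta>0$, let $v:[0,\delta]\to H^\perp$ be the affine path from $w_p$ to $w$. Since $f$ is Lipschitz, the scalar problem
\[
\dot x(t)=f(x(t),v(t)),\qquad x(0)=\alpha,
\]
has a solution on $[0,\delta]$, and $|x(t)-\alpha|\le M\delta$. The curve $(x,v)$ thus stays within $M\delta$ of the compact segment $[p,(\alpha,w)]\subset\Co$. For small $\delta$ it lies in $\C$, so it is a solution of \eqref{system} from $p$ to a point $(\alpha',w)$ with $|\alpha'-\alpha|\le M\delta$.

Now let $v$ run from $w$ to $w_q$, and solve the same equation backward from $x(\delta)=\beta$. For small $\delta$ this gives, in the same way, a solution of \eqref{system} from a point $(\beta',w)$ to $q$, with $|\beta'-\beta|\le M\delta$.

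For small $\delta$ we also have $\alpha',\beta'\in J$ and $\alpha'<\beta'$. With $w$ held constant, \eqref{scalar} carries $(\alpha',w)$ along the lane to $(\beta',w)$ at speed at least $\sigma$. Joining the three pieces yields
\[
T_\C(p,q)\le 2\delta+\frac{\beta-\alpha+2M\delta}{\sigma},
\]
and we let $\delta\downarrow0$.
\end{proof}

\begin{thm}[{cf.\ \cite[Theorem 3.4]{BDM}}]\label{thm}
Assume Condition \ref{con} and $\dim H=1$, and let $y^0,y^1\in\Co$ satisfy $P_Hy^0\ne P_Hy^1$.
\begin{itemize}
\item[$(i)$] If $s>0$ on $[a,b]$, then
\[
T_\C(y^0,y^1)=\overline T_\C(y^0,y^1)=\int_a^b\frac{dx}{s(x)}<\infty .
\]
\item[$(ii)$] If $s(x_*)\le0$ for some $x_*\in[a,b]$, then $T_\C(y^0,y^1)=\overline T_\C(y^0,y^1)=\infty$.
\end{itemize}
\end{thm}

\begin{proof}
We first prove a lower bound that serves both cases. The function $s^+=\max(s,0)$ is continuous by Lemma \ref{lem:lane}. Let $z(t)=x(t)e$ solve \eqref{inclusion}. Let $t_1$ be the first time at which $x=b$, and $t_0$ the last time before $t_1$ at which $x=a$. On $[t_0,t_1]$ we have $x\in[a,b]$ and $\dot x\le s(x)$ a.e. So for every $\varepsilon>0$,
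\[
\int_a^b\frac{dx}{s^+(x)+\varepsilon}
=\int_{t_0}^{t_1}\frac{\dot x(t)\,dt}{s^+(x(t))+\varepsilon}\le T .
\]
Let $\varepsilon\downarrow0$. With the convention $1/0=\infty$, monotone convergence and \eqref{trivial} give
\begin{equation}\label{lower}
\int_a^b\frac{dx}{s^+(x)}\le\overline T_\C(y^0,y^1)\le T_\C(y^0,y^1).
\end{equation}

$(i)$ Here $\min s>0$, so the integral is finite. Let $\rho=(b-a)/N$, with the integer $N$ so large that $\rho\le r$ and $K\rho<\min s$. Put
\[
p_j=y^0+\tfrac jN(y^1-y^0)\in\Co,\qquad x_j=a+(j-\tfrac12)\rho .
\]
For $1\le j\le N$, the points $p_{j-1}$ and $p_j$ have levels $x_j-\rho/2$ and $x_j+\rho/2$. Apply Lemma \ref{lem:ride} to them, using the lane over $[x_j-\rho,x_j+\rho]$ from Lemma \ref{lem:lane}. By the triangle inequality,
\[
T_\C(y^0,y^1)\le\sum_{j=1}^N T_\C(p_{j-1},p_j)\le\sum_{j=1}^N\frac{\rho}{s(x_j)-K\rho}.
\]
As $N\to\infty$, the function $1/(s-K\rho)$ tends uniformly to the continuous function $1/s$, so the last sum tends to $\int_a^b dx/s(x)$. Hence equality holds throughout \eqref{lower}.

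$(ii)$ By Lemma \ref{lem:lane}, $s^+(x)\le K|x-x_*|$ on $[a,b]$, so the integral in \eqref{lower} diverges.
\end{proof}

\section{Examples}\label{sec:examples}

Both constraint sets below have corners, which Theorem \ref{thm} permits. The first example shows why Lemma \ref{lem:ride} must allow the drift to be negative away from the lane.

\begin{example}
Take $\C=[-2,2]\times[-1,1]$, $B=(0,1)^\top$, $y^0=(-1,0)$ and $y^1=(1,0)$. Let $F$ be any Lipschitz field whose first component on $\C$ is $f(x,w)=xw+w^2-\frac12$. Then $s(x)=|x|+\frac12$, and
\[
T_\C(y^0,y^1)=\int_{-1}^1\frac{dx}{|x|+\frac12}=2\ln3 .
\]
In $\C$, the inequality $f\ge0$ forces $w<0$ at level $-1$ and $w>0$ at level $1$, whereas $f(x,0)=-\frac12$. So every trajectory from the first of these levels to the second, whatever its endpoints, has $\dot x<0$ at some time.
\end{example}

\begin{example}
The data of \cite[Example 4.2]{BDM} are
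\[
\C=[-1,1]^2,\quad
F(y)=\begin{pmatrix}-2&3\\-2&1\end{pmatrix}y,\quad
B=\begin{pmatrix}1\\1\end{pmatrix},\quad
y^0=\begin{pmatrix}0.7\\-0.5\end{pmatrix},\quad
y^1=\begin{pmatrix}-0.5\\0.3\end{pmatrix}.
\]
The rescaled level $\xi=\sqrt2\,x=y_2-y_1$ must go from $-1.2$ to $0.8$, and $\dot\xi=-2y_2$. The least value of $y_2$ on a slice is $\max(-1,\xi-1)$. Therefore
\[
T_\C(y^0,y^1)=\int_{-1.2}^{0.8}\frac{d\xi}{2\min(1,1-\xi)}=0.6+\tfrac12\ln5\approx1.40 .
\]
This corrects the value $(0.6+\ln5)/(2\sqrt2)\approx0.78$ in the arXiv version of \cite{BDM}. As a check, the bound $|\dot\xi|\le2$ already forces the time to be at least $1$.
\end{example}

\section{Conclusions and further comments}\label{sec:conclusions}

Theorem \ref{thm} contains all assertions of \cite[Theorem 3.4]{BDM}, without the $C^1$ boundary and the measurable selection required there in Conditions 2.1 and 2.3. We end with two comments on the remaining hypotheses.

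\begin{itemize}
\item Co-dimension one is what makes the gluing in Lemma \ref{lem:ride} exact: the forward and backward pieces land on the same line, in the right order. If $\dim H\ge2$, they may land on different orbits of the projected drift, and we make no claim about that case. See \cite[Example 3.5]{BDM}.
\item Mere continuity of $F$ does not suffice for part $(ii)$. If $f(x,w)=\sqrt{|x|}$, then $s(0)=0$, yet the solution $x(t)=t|t|/4$ of \eqref{scalar} crosses level $0$.
\end{itemize}

\end{document}
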